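# Covering of a symmetric crossing supermodular function by bases of a strongly base orderable matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a symmetric crossing supermodular function on $V$, and let $M$ be a loopless strongly base orderable matroid of rank $r$ on $V$. We look for a smallest hypergraph whose hyperedges are bases of $M$ and in which the cut of every set $X$ has at least $p(X)$ hyperedges. The case $r=2$ is the partition constrained covering problem of Bernáth, Grappe, and Szigeti [*SIAM J. Discrete Math.*, 31 (2017), pp. 335–382], where three families of configurations force one edge more than the natural lower bound. We prove that for $r\ge3$ the natural lower bound is always attained. This solves the partition constrained problem for uniform hyperedges of any size $r\ge 3$, and it contains Király's theorem on covering by such hyperedges without constraints. For $r\ge3$ our method also gives a minimax theorem for covering two symmetric crossing supermodular functions by one $r$-uniform hypergraph.

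**Key words.** edge-connectivity augmentation, uniform hypergraph, partition constraint, matroid

**AMS subject classifications.** 05C40, 05C65, 05B35

## 1. Introduction

Our subject is edge-connectivity augmentation with restrictions on the new edges or hyperedges.

The basic problem asks for the fewest new edges that make a graph $k$-edge-connected. It was solved by Watanabe and Nakamura [20], and by Bang-Jensen and Jackson [3] when the initial graph is replaced by a hypergraph. Benczúr and Frank [4] treated the abstract problem of *covering a symmetric crossing supermodular function $p$ by a graph*. Two quantities govern it: the largest total $p$-value $\sigma_p$ of a subpartition, and the largest size $\dim(p)$ of a $p$-full partition, whose classes every solution must connect. Their minimax theorem gives the optimum as $\max\{\lceil\sigma_p/2\rceil,\dim(p)-1\}$. This theorem has been extended in two directions.

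The first direction is *covering by an $r$-uniform hypergraph*. Here the maximum value $p_{\max}$ of $p$ becomes a separate lower bound. After Fleiner and Jordán [12] had dealt with the case $p\le1$, Király [17] proved that the optimum is
$$\max\{p_{\max},\ \lceil\sigma_p/r\rceil,\ \lceil(\dim(p)-1)/(r-1)\rceil\}.$$

The second direction is *partition constrained covering by a graph*, where each new edge must join two classes of a given partition $\mathcal P$. Subpartitions of a single class now give a further lower bound. The problem was solved for graph augmentation by Bang-Jensen, Gabow, Jordán, and Szigeti [2]. Bernáth, Grappe, and Szigeti solved it for hypergraph augmentation [6] and then for arbitrary symmetric crossing supermodular functions [7]. By the main theorem of [7], the optimum exceeds the best lower bound exactly when a $C_4^*$-, $C_5^*$-, or $C_6^*$-configuration is present, and then it does so by one. In the smallest example, $p$ is $1$ on the nonempty proper intervals of a cyclically ordered $4$-set and $0$ elsewhere. The only cover with two edges consists of the two diagonals, which $\mathcal P$ may forbid.

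In both directions the permitted hyperedges are the bases of a matroid. In the first the matroid is uniform, and in the second it is an arbitrary loopless matroid of rank two. We therefore study *covering by bases of a matroid* $M$. If $M$ is loopless, with rank function $\rho$ and rank $r\ge 2$, the bounds above become
$$\Phi=\max\left\{p_{\max},\ \ \max_{\mathcal X}\left\lceil\frac{\sum_{X\in\mathcal X}p(X)}{\rho(\bigcup\mathcal X)}\right\rceil,\ \ \left\lceil\frac{\dim(p)-1}{r-1}\right\rceil\right\},$$
where $\mathcal X$ ranges over the nonempty subpartitions of $V$.

Our main result, Theorem 21, is that **$\Phi$ bases suffice whenever $M$ is strongly base orderable and $r\ge3$.** Strongly base orderable matroids include all matroids of rank two and all uniform, partition, laminar, and transversal matroids. Thus the theorem of [7] is the rank two case of a theorem valid in every rank, and its exceptions occur in no other rank. For $r=2$ our proof gives the upper bound $\Phi+1$. The description of the exceptional instances is due to [7] and is not reproved here.

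Some assumption on $M$ is needed, since the formula fails for the cycle matroid of $K_4$. For an arbitrary loopless matroid of rank at least three, we prove the formula when $p\le1$. For general $p$ we reduce the problem to that of finding a *weak cover*, in which every set $X$ only has to meet $p(X)$ hyperedges.

The method also handles *simultaneous covering*. Jordán [16] augmented two graphs by a common set of edges, optimally for even connectivity targets and within one edge otherwise. Bernáth and Király [8] covered two symmetric skew-supermodular functions with the same maximum $p_{\max}$ by $p_{\max}$ hyperedges of nearly equal size; see [5] for strongly polynomial algorithms. We determine the optimum for any two symmetric crossing supermodular functions and any prescribed hyperedge size $r\ge3$.

As in Frank's scheme [14], we solve a degree specified problem first (section 4) and choose the degrees afterwards (section 5). In place of splitting off, we construct a weak cover and then repair it by exchanging vertices between disjoint hyperedges. Weak covers were used in [8], where it is shown that a weak cover with exactly $p_{\max}$ hyperedges is a cover. Our construction of them uses the two-color recoloring technique of Davies and McDiarmid [10] and Schrijver [18]. The main new step is the repair, Theorem 15, which works for any number of hyperedges. In its proof a large full partition is built from exchanges that fail, an idea taken from [7, section 3.5].

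Section 6 contains the applications. Section 7 gives a pseudopolynomial algorithm, under oracle assumptions stated there. The algorithm accepts vertex costs and degree bounds for every $r\ge2$, including the graph case of [7].

## 2. Definitions

**Hypergraphs and set functions.** A *hypergraph* $H$ on the finite set $V$ is a finite multiset of subsets of $V$. It is *$r$-uniform* if all its hyperedges have size $r$. The degree of $v$ is denoted by $m_H(v)$. A hyperedge *enters* $X$ if it meets both $X$ and $V\setminus X$. We write $d_H(X)$ for the number of hyperedges that enter $X$, and $b_H(X)$ for the number that meet $X$. Both functions are submodular, $d_H$ is symmetric, and $b_H$ is monotone. For a single hyperedge $e$ we write $d_e$ and $b_e$. For $m:V\to\mathbb Z$ let $m(X)=\sum_{v\in X}m(v)$.

Throughout, $p:2^V\to\mathbb Z$ is *symmetric crossing supermodular*. This means that $p(\emptyset)=0$, that $p(X)=p(V\setminus X)$ for all $X$, and that
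$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y)\quad\text{if }X\cap Y\ne\emptyset,\ X\cup Y\ne V\tag{1}$$
holds for *$p$-positive* sets $X,Y$, that is, for sets with $p(X),p(Y)>0$. Applying (1) to $X$ and $V\setminus Y$ gives, for $p$-positive $X,Y$,
$$p(X)+p(Y)\le p(X\setminus Y)+p(Y\setminus X)\quad\text{if }X\not\subseteq Y,\ Y\not\subseteq X.\tag{2}$$
The hypergraph $H$ *covers* $p$ if $d_H\ge p$, and *weakly covers* $p$ if $b_H\ge p$.

Let $p^*(X)$ be the maximum of $\sum_{Y\in\mathcal X}p(Y)$ over the subpartitions $\mathcal X$ of $X$, the empty one included. Thus $\sigma_p=p^*(V)$. As in [4, 7], a partition of $V$ is *$p$-full* if it has at least four classes, every nonempty proper union of classes is $p$-positive, and some class has value $1$. The largest size of a $p$-full partition is $\dim(p)$, which is $0$ if there is no such partition.

**Closed families.** A family of nonempty proper subsets of a set $S$ is *closed* if it is closed under complementation and contains $X\cap Y$ and $X\cup Y$ for any two members with $X\cap Y\neq\emptyset$ and $X\cup Y\ne S$. It then contains $X\setminus Y$ for any two incomparable members. The *trace* of $X$ on $U$ is $X\cap U$.

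**Observation 1.** *Let $F$ be a hypergraph and $q=p-d_F$. Then $q$ is symmetric and satisfies (1) and (2) for $p$-positive sets $X,Y$. If $q\le1$, then $\{X:q(X)=1\}$ is closed. If, moreover, all its members meet $U$, then their traces form a closed family on $U$.*

**Matroids.** A matroid is *strongly base orderable* if any two bases $e,f$ admit a bijection $\varphi:e\to f$ such that $(e\setminus A)\cup\varphi(A)$ is a base for all $A\subseteq e$. In other words, every choice of one element from each pair $a,\varphi(a)$ gives a base. All gammoids have this property; see [19, Chapter 42]. An *$M$-hypergraph* is a hypergraph whose hyperedges are bases of $M$.

**Switchings.** Let $e,f$ be disjoint hyperedges of $H$, and let $x\in e$ and $y\in f$. *Switching* $x$ and $y$ replaces $e,f$ by
$$e'=e-x+y,\qquad f'=f-y+x.$$
This preserves all degrees. A family $\mathcal H$ of $r$-uniform hypergraphs is *switchable* if for all $H\in\mathcal H$, all disjoint $e,f\in H$, and all $x\in e$, there is $y\in f$ such that switching $x$ and $y$ gives a member of $\mathcal H$.

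**Colorings.** Given $m:V\to\mathbb Z_+$, take $m(v)$ *copies* of each vertex $v$. A copy lies in $X$ if its vertex does. A *partial coloring* assigns colors from $\{1,\dots,\gamma\}$ to some of the copies. Let $\nu(X)$ be the number of colors occurring in $X$ plus the number of uncolored copies in $X$. The partial coloring is *valid* for $p$ if $\nu\ge p$. A hypergraph with $\gamma$ hyperedges and degrees $m$ defines a coloring of all copies, and for this coloring $\nu=b_H$.

## 3. Preliminaries

### 3.1. Full partitions

The first lemma is due to Benczúr and Frank [4].

**Lemma 2.** *A partition with at least four classes is $p$-full if it has a class $X_1$ such that $p(X_1)=1$ and $p(X_1\cup X)>0$ for every other class $X$.*

*Proof.* Adding one class at a time and using (1), we see that every proper union of classes that contains $X_1$ is $p$-positive. The other nonempty unions are the complements of these. ∎

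The next lemma provides a canonical refinement of certain full partitions.

**Lemma 3.** *Let $\{T_u:u\in U\}$ be a partition of $V$ with $|U|\ge4$, and write $T(A)=\bigcup_{u\in A}T_u$. Suppose that $p(T(A))=1$ for all $\emptyset\ne A\subsetneq U$. Let $\mathcal A_u$ consist of the nonempty proper subsets of $U-u$, and let*
$$\mathcal B_u=\{X\subseteq T_u:\ p(X\cup T(A))>0\text{ for some }A\in\mathcal A_u\}.$$

1. *$p(X\cup T(A))=1$ for all $X\in\mathcal B_u$ and all $A\in\mathcal A_u$.*
2. *$\mathcal B_u$ is a Boolean algebra of subsets of $T_u$.*
3. *Let $\mathcal V$ be the partition of $V$ into the atoms of these algebras. Then $p(X\cup X')>0$ for all $X,X'\in\mathcal V$, equal or not.*

*Proof.* 1. Suppose that $p(X\cup T(A))>0$, and let $A'\in\mathcal A_u$ be comparable with $A$. If $A\subseteq A'$, apply (1) to $X\cup T(A)$ and $T(A')$. If $A'\subseteq A$, apply it to $X\cup T(A)$ and $T(A'+u)$. In both cases we obtain $p(X\cup T(A'))\ge p(X\cup T(A))$. Exchanging the roles of $A$ and $A'$ gives equality. Since $|U-u|\ge3$, the comparability graph of $\mathcal A_u$ is connected. Hence $p(X\cup T(A))$ has a value $\lambda>0$ independent of $A$.

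The complement of $X\cup T(A)$ is $(T_u\setminus X)\cup T((U-u)\setminus A)$. So $T_u\setminus X$ belongs to $\mathcal B_u$, with the same value $\lambda$. Now (1) for $X\cup T(A)$ and $(T_u\setminus X)\cup T(A)$ gives $2\lambda\le p(T(A))+p(T(A+u))=2$.

2. The family contains $\emptyset$, and we have just seen that it is closed under complementation in $T_u$. For $X,X'\in\mathcal B_u$, apply (1) to $X\cup T(A)$ and $X'\cup T(A)$. By part 1, both terms on the right are at most $1$, so both equal $1$.

3. Let $X\subseteq T_u$ and $X'\subseteq T_{u'}$, and choose distinct $v,w\in U\setminus\{u,u'\}$. We have $p(X\cup X'\cup T_v)\ge1$. This is part 1 if $X=X'$, and otherwise it follows from (1) for $X\cup T_v$ and $X'\cup T_v$. Now apply (2) to $X\cup X'\cup T_v$ and $T_v\cup T_w$. ∎

### 3.2. Valid colorings

**Lemma 4.** *Consider a valid partial coloring, where $\gamma\ge\max\{1,p_{\max}\}$.*

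1. *Any uncolored copy can be given a color so that the coloring remains valid.*
2. *For distinct colors $i,j$ there is a matching between the copies of color $i$ and those of color $j$ with the following property. Every recoloring of the copies of these two colors by $i$ and $j$ in which matched copies get different colors is valid.*

*Proof.* 1. Let $z$ be uncolored, and consider the sets $X$ that contain $z$ and satisfy $\nu(X)=p(X)$. These sets are $p$-positive. They form a chain, because for two incomparable ones (2) would give
$$\nu(X)+\nu(Y)\le\nu(X\setminus Y)+\nu(Y\setminus X)\le\nu(X)+\nu(Y)-2.$$
If the chain is empty, any color will do. Otherwise its largest member $X$ contains at most $p(X)-1<\gamma$ colors. Give $z$ a color that does not occur in $X$. Then $\nu$ decreases by at most one, only on sets containing $z$, and on no member of the chain.

2. Define $\nu'$ like $\nu$, but without counting the colors $i$ and $j$, and let $h=p-\nu'$. Validity says that each set $X$ contains at least $h(X)$ of the colors $i,j$. In particular $h\le2$. As $\nu'$ is monotone, $h$ satisfies (2) for $p$-positive sets.

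If two distinct minimal sets $X,Y$ of $h$-value $2$ intersected, then (2) would give $h(X\setminus Y)=2$, contrary to minimality. So these minimal sets are pairwise disjoint. In each of them, match a copy of color $i$ to a copy of color $j$. After a recoloring as in the statement, every set of $h$-value $2$ contains both colors, and every set of $h$-value $1$ still contains at least one. ∎

### 3.3. Switchable families

Only the first part of the following lemma is needed for the main theorem.

**Lemma 5.** *The following families are switchable:*

1. *the $M$-hypergraphs, for any matroid $M$;*
2. *the $r$-uniform weak covers of $p$;*
3. *the $r$-uniform covers of $p$, if $r\ge3$.*

*Proof.* 1. This follows from the symmetric exchange theorem [9]: for bases $e,f$ and $x\in e\setminus f$, there is $y\in f\setminus e$ such that $e-x+y$ and $f-y+x$ are bases.

2. Apply Lemma 4.2 to the colors of $e$ and $f$. Extend the matching to a bijection between $e$ and $f$, and switch $x$ with its partner.

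3. Let $h=p-d_{H-e-f}$. This function is symmetric crossing supermodular and is covered by $\{e,f\}$. We need $y$ such that $\{e',f'\}$ covers $h$.

Suppose first that $h_{\max}=2$. By part 2, we can choose $y$ so that $\{e',f'\}$ weakly covers $h$. By symmetry, both $e'$ and $f'$ enter every set of value $2$. So if $h$ is not covered, then some set $X$ with $h(X)=1$ contains $e'$ and avoids $f'$. Let $Y$ be a minimal set of value $2$. Since $e'$ and $f'$ enter $Y$, the sets $X$ and $Y$ intersect and are incomparable. We have $h(X\setminus Y)\le1$ because this set avoids $f'$, and $h(Y\setminus X)\le1$ by minimality. This contradicts (2).

Suppose now that $h\le1$. The traces on $e\cup f$ of the sets of value $1$ form a closed family. This family does not contain $e$, because $\{e,f\}$ covers $h$. If no choice of $y$ works, then it contains $e-x+y$ for every $y\in f$. Fix $y$. The union of the sets $e-x+z$ over $z\in f-y$ belongs to the family, and hence so does its complement $\{x,y\}$. The union of $\{x,y\}$ and $e-x+y$, which is $e+y$, is then a member too. For distinct $y_1,y_2\in f$ we have $e+y_1+y_2\ne e\cup f$, since $r\ge3$. So $(e+y_1)\cap(e+y_2)=e$ is a member, a contradiction. ∎

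## 4. Degree specified version

In this section $M$ is a matroid on $V$ with rank function $\rho$ and rank $r\ge2$. We are given $\gamma\in\mathbb Z_+$ and $m:V\to\mathbb Z_+$ with $m(V)=r\gamma$. We ask for an $M$-hypergraph that has degrees $m$ and covers $p$.

### 4.1. Necessary conditions

**Lemma 6.** *If such a hypergraph $H$ exists, then*
$$m(X)\ge p(X)\quad\text{for all }X\subseteq V,\tag{3}$$
$$m(X)\le\gamma\rho(X)\quad\text{for all }X\subseteq V,\tag{4}$$
$$\gamma\ge p_{\max},\tag{5}$$
$$(r-1)\gamma\ge\dim(p)-1.\tag{6}$$

*Proof.* We have $p(X)\le d_H(X)\le\min\{m(X),\gamma\}$, and a base has at most $\rho(X)$ elements in $X$. This gives (3)–(5). Contracting the classes of a $p$-full partition turns $H$ into a connected hypergraph. Each hyperedge lowers the number of components by at most $r-1$, so (6) holds. ∎

### 4.2. Weak covers

By a theorem of Edmonds [11], the ground set of a matroid is a union of $\gamma$ independent sets if and only if every subset has size at most $\gamma$ times its rank. Regard the copies of a vertex as parallel elements. Then (4) says exactly that the copies can be partitioned into $\gamma$ independent sets.

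**Lemma 7.** *If $M$ is strongly base orderable and (3)–(5) hold, then some $M$-hypergraph with degrees $m$ weakly covers $p$.*

*Proof.* We may assume $\gamma\ge1$. By (4) and $m(V)=r\gamma$, there is a coloring $c$ of all copies whose color classes are bases. We maintain such a coloring together with a set $S$ of copies such that the restriction of $c$ to $S$ is a valid partial coloring. By (3), we can start with $S=\emptyset$.

Let $z\notin S$ and $i=c(z)$. By Lemma 4.1, the restriction to $S$ has a valid extension to $S+z$ that gives $z$ some color $j$. If $j=i$, add $z$ to $S$.

Otherwise, consider two matchings on the copies whose color under $c$ is $i$ or $j$. The first is given by Lemma 4.2 for the valid extension. The second is the perfect matching between the two color classes of $c$ given by strong base orderability. The union of two matchings is bipartite. Change $c$ on these copies to a proper coloring of this union by $i$ and $j$. The second matching guarantees that the color classes remain bases. The first guarantees that the restriction to $S+z$ is valid.

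When $S$ contains all copies, the color classes form the required hypergraph. ∎

### 4.3. Irreducible pairs

We now turn weak covers into covers. Let $\mathcal H$ be any switchable family of $r$-uniform hypergraphs, with $r\ge2$. A pair $(H,R)$ with $H\in\mathcal H$ and $R\subseteq H$ is *legal* if
$$d_{H-R}+b_R\ge p.\tag{7}$$
Thus $(H,H)$ is legal if and only if $H$ is a weak cover, and $(H,\emptyset)$ is legal if and only if $H$ is a cover. We use three *reductions*, each of which decreases $|R|$ by one.

- **(R1)** Remove a hyperedge from $R$, leaving $H$ unchanged.
- **(R2)** Perform a switching between two members of $R$, and keep just one of the two new hyperedges in $R$.
- **(R3)** Perform a switching between a member of $H-R$ and a member of $R$, and keep neither new hyperedge in $R$.

A legal pair is *irreducible* if no reduction produces a legal pair.

For the rest of this subsection, $(H,R)$ is irreducible and $R\ne\emptyset$. Put
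$$F=H-R,\qquad q=p-d_F,\qquad b=b_R,\qquad U=\bigcup R.$$
Then $q\le b$. A set $X$ is *tight* if $q(X)=b(X)\ge1$. Every $q$-positive set is $p$-positive, and we apply (1) and (2) to $q$ as Observation 1 permits.

**Claim 8.** *Every $e\in R$ lies in a tight set $C_e$ that contains every tight set meeting $e$. If $C_e$ meets $f\in R$, then $C_e=C_f$.*

*Proof.* Removing $e$ from $R$ lowers the left side of (7) by one on the sets containing $e$, and changes nothing else. Since (R1) fails, $e$ lies in a tight set. Let $C_e$ be a maximal tight set containing $e$. If a tight set $Y$ meeting $e$ were incomparable with $C_e$, then (2) would give
$$b(C_e)+b(Y)\le b(C_e\setminus Y)+b(Y\setminus C_e)\le b(C_e)+b(Y)-1.$$
So $Y\subseteq C_e$ by maximality. If $C_e$ meets $f$, then $C_e\subseteq C_f$. Hence $C_f$ meets $e$, and $C_f\subseteq C_e$. ∎

Call $e,f\in R$ *separated* if $C_e\ne C_f$. In this case $C_e$ avoids $f$ and $C_f$ avoids $e$. In particular, $e$ and $f$ are disjoint, and no tight set meets both.

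**Claim 9.** *Let $e,f$ be separated and let $x\in e$. There are $y\in f$ and sets $W,W'$ such that*
$$W\cap U=e-x+y,\qquad W'\cap U=f-y+x,\qquad q(W)=q(W')=1,$$
*and $e,f$ are the only members of $R$ that meet $W$ or $W'$.*

*Proof.* Choose $y$ so that switching $x$ and $y$ gives a hypergraph $H'\in\mathcal H$, and let $R'=R-e-f+e'+f'$. We have $b_{R'}\ge b-1$, and $b_{R'}(X)<b(X)$ only if $X$ meets both $e$ and $f$. Such a set is not tight, so $(H',R')$ is legal.

Since (R2) fails, $(H',R'-e')$ is not legal. Hence some $W\supseteq e'$ has $q(W)=b_{R'}(W)\ge1$. This set meets $e$ and $f$, so it is not tight. Therefore $q(W)=b_{R'}(W)=b(W)-1$, and $W$ avoids $f'$.

The sets $W$ and $C_e$ are incomparable, as $y\in W\setminus C_e$ and $x\in C_e\setminus W$. We also have $q(C_e\setminus W)\le b(C_e)=q(C_e)$. So (2) gives
$$b(W)-1\le q(W\setminus C_e)\le b(W\setminus C_e)\le b(W)-k,$$
where $k\ge1$ is the number of members of $R$ that lie in $C_e$ and meet $W$. Thus $k=1$, and $W\setminus C_e$ is a tight set meeting $f$. It follows that $W\subseteq C_e\cup C_f$. The same computation with $C_f$ shows that $f$ is the only member of $R$ in $C_f$ that meets $W$.

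By Claim 8, a member of $R$ that meets $W$ lies in $C_e$ or in $C_f$, so it is $e$ or $f$. Hence $b(W)=2$, $q(W)=1$, and $W\cap U=e'$. The set $W'$ is obtained in the same way from $f'$. ∎

**Claim 10.** *We have $q\le1$.*

*Proof.* Suppose that $\max q\ge2$, and let $Y$ be a minimal set attaining the maximum. If a $q$-positive set $Z$ meets $Y$ and is incomparable with it, then $q(Y\setminus Z)<q(Y)$, so (2) gives
$$q(Z\setminus Y)\ge q(Z)+1.\tag{8}$$
This cannot happen for a tight set $Z$, since $q(Z\setminus Y)\le b(Z)$. So every tight set is disjoint from $Y$ or comparable with it.

Choose $e\in R$ meeting $Y$. Then $Y\cup C_e$ equals $Y$ or $C_e$. Its complement is therefore $q$-positive and meets some $f\in R$. As $f\not\subseteq C_e$, the hyperedges $e$ and $f$ are separated. We have $C_f\not\subseteq Y$ because $f\not\subseteq Y$, and $Y\not\subseteq C_f$ because $Y$ meets $e$. Hence $Y$ avoids $C_f$, and in particular it avoids $f$.

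Take $W,W'$ from Claim 9. Their union contains $e$, so one of them, say $Z$, meets $Y$. Since $Z$ meets $f$, we have $Z\not\subseteq Y$. Also $Y\not\subseteq Z$, since otherwise $e$ would be the only member of $R$ meeting $Y$, while $q(Y)\ge2$. By (8), $q(Z\setminus Y)\ge2=b(Z)$. So $Z\setminus Y$ is tight and meets both $e$ and $f$, a contradiction. ∎

It follows that $b(C_e)=1$ for every $e\in R$. So the members of $R$ are pairwise separated, $C_e\cap U=e$, and $|U|=r|R|$. Moreover $|R|\ge2$, because $V\setminus C_e$ is $q$-positive. The family
$$\mathcal Q=\{X:q(X)=1\}$$
is closed, and all its members meet $U$. Their traces on $U$ form a closed family $\mathcal Q_U$.

**For the rest of this subsection we assume $|U|>4$.** This excludes only the case $r=|R|=2$.

**Claim 11.** *Every subset of $U$ of size one or two belongs to $\mathcal Q_U$.*

*Proof.* Let $e,f\in R$ be distinct and let $x\in e$. The family $\mathcal Q_U$ contains $e$ and, by Claim 9, a set $e-x+y$ with $y\in f$. So it contains their intersection $e-x$. Intersecting such sets, we obtain every nonempty subset of $e$. For $x'\in e-x$, the family also contains
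$$(e-x+y)\setminus(e-x')=\{x',y\}.$$

Let $\Gamma$ be the graph on $U$ whose edges are the two-element members of $\mathcal Q_U$. We have shown that each $e\in R$ is a clique, and that each vertex of $e$ has a neighbor in every other member of $R$. Thus $\Gamma$ is connected and has minimum degree at least $(r-1)+(|R|-1)\ge3$.

Let $u,w$ be distinct neighbors of a vertex $v$, and let $z$ be a third neighbor. Then $\{u,v,w\}\in\mathcal Q_U$, and so $\{u,v,w\}\setminus\{v,z\}=\{u,w\}\in\mathcal Q_U$. A connected graph in which every neighborhood is a clique is complete. ∎

For $u\in U$, let $T_u$ be the union of the members of $\mathcal Q$ with trace $\{u\}$. Then $T_u\in\mathcal Q$. We shall use the following fact several times:
$$\text{if }Z\in\mathcal Q\text{ avoids }u\text{ and another vertex of }U,\text{ then }Z\cap T_u=\emptyset.\tag{9}$$
Indeed, $Z\cup T_u\ne V$, so otherwise $Z\cap T_u$ would be a member of $\mathcal Q$ that avoids $U$. We write $T(A)=\bigcup_{u\in A}T_u$.

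**Claim 12.** *The sets $T_u$ partition $V$, and every hyperedge of $F$ lies in one of them. Moreover, $p(T(A))=q(T(A))=1$ for all $\emptyset\ne A\subsetneq U$.*

*Proof.* By (9), the sets $T_u$ are pairwise disjoint. For distinct $u,v,w\in U$, let $Z,Z'\in\mathcal Q$ have traces $\{u,v\}$ and $\{v,w\}$. Applying (9) to $V\setminus Z$ gives $Z\supseteq T_u\cup T_v$. On the other hand, $Z\setminus Z'$ and $Z\cap Z'$ are members of $\mathcal Q$ with traces $\{u\}$ and $\{v\}$. Hence $T_u\cup T_v=Z\in\mathcal Q$.

Taking successive unions, we get $T(A)\in\mathcal Q$ for all $\emptyset\ne A\subsetneq U$. The complement of $T(U-v)$ is then a member of $\mathcal Q$ with trace $\{v\}$, so it lies in $T_v$. Thus the sets $T_u$ partition $V$.

Suppose that $g\in F$ meets two classes $T_u$ and $T_v$. Since $|U|>r$, it avoids some class $T_w$. Put $X=T_u\cup T_w$ and $Y=T_v\cup T_w$. Then $d_g(X)+d_g(Y)=2$, while $d_g(X\cap Y)=0$. So the submodular inequality for $d_F$ is strict at $X,Y$. But $p=1+d_F$ on $X$, $Y$, $X\cap Y$, and $X\cup Y$, and this contradicts (1). Hence each hyperedge of $F$ lies in one class, and $p=q$ on unions of classes. ∎

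Lemma 3 now applies. Let $\mathcal B_u$ and $\mathcal V$ be as in that lemma. Define a bipartite multigraph $I$ whose nodes are the hyperedges of $H$ and the atoms in $\mathcal V$. For every $g\in H$ and $x\in g$, it has an edge $(g,x)$ joining $g$ to the atom that contains $x$.

**Claim 13.** *Every edge of $I$ is a bridge.*

*Proof.* Let $u\in e\in R$. By Claim 12, $(e,u)$ is the only edge of $I$ that leaves the set of atoms and hyperedges contained in $T_u$. So it is a bridge.

Now let $x\in g\in F$. Let $g\subseteq T_u$ and $u\in e\in R$, and take $f\in R-e$. Then $f$ and $g$ are disjoint. Choose $y\in f$ so that switching $x$ and $y$ gives a member of $\mathcal H$, and put $g'=g-x+y$ and $f'=f-y+x$. Since (R3) fails, some set $Z$ satisfies
$$\bigl(b(Z)-q(Z)\bigr)+d_{g'}(Z)+d_{f'}(Z)<d_g(Z)+b_f(Z).\tag{10}$$

We first determine how $Z$ meets $g$ and $U$. The left side of (10) is nonnegative, so $Z$ meets $g\cup f$. If it met just one of $g$ and $f$, then the right side would be at most $1$ and one of $g',f'$ would enter $Z$. So $Z$ meets both. A tight set that meets $f$ belongs to $\mathcal Q$ and avoids $e$, so by (9) it avoids $g$. Hence $Z$ is not tight, and (10) forces
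$$q(Z)=b(Z)-1,\qquad d_g(Z)=1,\qquad d_{g'}(Z)=d_{f'}(Z)=0.$$
Thus $Z\cap(g\cup f)$ is $g'$ or $f'$. In particular, $f$ enters $Z$, and $Z\cap g$ is $g-x$ or $\{x\}$.

One of $Z$ and $V\setminus Z$ avoids $u$. That set also avoids a vertex of $f$, and it meets $T_u$. By (9), $Z\notin\mathcal Q$. Therefore $q(Z)=0$ and $b(Z)=1$, and $A=Z\cap U$ is a nonempty proper subset of $f$. Note that $A\in\mathcal A_u$.

Next we show that $X=Z\cap T_u$ belongs to $\mathcal B_u$. The set $Z$ is $p$-positive, since $q(Z)=0$ and $g$ enters it. Apply (1) for $q$ to $Z$ and $T(A)$. As $q\le1$ and $q(T(A))=1$, we get $q(Z\cup T(A))\ge0$. The hyperedge $g$ enters $Z\cup T(A)$, so this set is $p$-positive too. Apply (1) for $q$ to this set and $T(A+u)$. Their union has trace $A+u\ne U$, and their intersection is $X\cup T(A)$. We obtain $q(X\cup T(A))\ge0$, that is,
$$p(X\cup T(A))\ge d_F(X\cup T(A))=d_F(X)\ge1.$$
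So $X\in\mathcal B_u$, and Lemma 3.1 gives $d_F(X)=1$.

Thus $X$ is a union of atoms and, since $X$ avoids $U$, the only hyperedge of $H$ that enters it is $g$. Let $N$ be the set of atoms and hyperedges contained in $X$. If $X\cap g=\{x\}$, then $(g,x)$ is the only edge of $I$ leaving $N$. If $X\cap g=g-x$, then it is the only edge leaving $N+g$. ∎

**Claim 14.** *We have $\dim(p)\ge(r-1)|H|+2$.*

*Proof.* By Claim 13, $I$ is a forest. It is disconnected, because no hyperedge of $H$ enters $T(e)$ for $e\in R$. It has $|\mathcal V|+|H|$ nodes and $r|H|$ edges, so $|\mathcal V|\ge(r-1)|H|+2$.

Since $r\ge2$, a leaf of $I$ is an atom $X_1$ that meets exactly one hyperedge of $H$. By (7), $p(X_1)\le1$. By Lemma 3.3, $p(X_1)=1$ and $p(X_1\cup X)>0$ for every $X\in\mathcal V$. As $|\mathcal V|\ge|U|>4$, Lemma 2 shows that $\mathcal V$ is $p$-full. ∎

### 4.4. Switching theorem

**Theorem 15.** *Let $\mathcal H$ be a switchable family of $r$-uniform hypergraphs. Suppose that $H_0\in\mathcal H$ weakly covers $p$ and that $(r-1)|H_0|\ge\dim(p)-1$.*

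1. *If $r\ge3$, then some $H\in\mathcal H$ with the same degrees as $H_0$ covers $p$.*
2. *If $r=2$, then some $H\in\mathcal H$ with the same degrees as $H_0$ either covers $p$, or has two disjoint edges $e,f$ such that adding any edge between $e$ and $f$ gives a cover.*

*Proof.* Starting from $(H_0,H_0)$, apply reductions that preserve legality until an irreducible pair $(H,R)$ is reached. The degrees do not change. If $R=\emptyset$, then $H$ covers $p$.

Otherwise, Claim 14 rules out $|U|>4$. So $r=2$, and $R$ consists of two disjoint edges $e,f$. By Claim 10, $q\le1$. If $q(X)=1$, then both $X$ and $V\setminus X$ meet $e\cup f$. Hence every connected graph on $e\cup f$ covers $q$. ∎

**Theorem 16.** *Let $M$ be a strongly base orderable matroid of rank $r\ge3$, and let $m:V\to\mathbb Z_+$ satisfy $m(V)=r\gamma$ with $\gamma\in\mathbb Z_+$. Some $M$-hypergraph with degrees $m$ covers $p$ if and only if (3)–(6) hold.*

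*Proof.* Necessity is Lemma 6. For sufficiency, take the weak cover of Lemma 7 and apply Lemma 5.1 and Theorem 15. ∎

## 5. Minimization version

In this section $M$ is a loopless matroid of rank $r\ge2$ on $V$. Let $OPT(p,M)$ be the minimum size of an $M$-hypergraph that covers $p$.

### 5.1. Lower bound

The bound of the introduction can be written as follows.

**Definition 17.** *Let*
$$\Phi=\max\left\{p_{\max},\ \ \max_{\emptyset\ne X\subseteq V}\left\lceil\frac{p^*(X)}{\rho(X)}\right\rceil,\ \ \left\lceil\frac{\dim(p)-1}{r-1}\right\rceil\right\}.$$

**Lemma 18.** *We have $OPT(p,M)\ge\Phi$.*

*Proof.* Apply Lemma 6 to the degrees $m$ of a cover of size $\gamma$. Conditions (3) and (4) give $p^*(X)\le m(X)\le\gamma\rho(X)$. The other two bounds are (5) and (6). ∎

### 5.2. Extension

The next lemma is known (see [14, 1]); we include its short proof.

**Lemma 19.** *For all $A,B\subseteq V$, we have $p^*(A)+p^*(B)\le p^*(A\cap B)+p^*(A\cup B)$.*

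*Proof.* Take optimal subpartitions of $A$ and $B$ consisting of $p$-positive sets, and form their union as a multiset. As long as two members intersect and are incomparable, replace them by their two differences and discard any set that is not $p$-positive. By (2), the total value does not decrease. The total size decreases, and no vertex gets covered more often than before.

We end with a laminar family that covers each vertex of $A\cap B$ at most twice and each other vertex of $A\cup B$ at most once. One copy of each maximal member gives a subpartition of $A\cup B$. The remaining members form a subpartition of $A\cap B$. ∎

We also need Frank's discrete separation theorem [13]. Let $h_1\le h_2$ be integer valued set functions that vanish on $\emptyset$, with $h_1$ supermodular and $h_2$ submodular on all pairs of sets. Then some $m:V\to\mathbb Z$ satisfies $h_1(X)\le m(X)\le h_2(X)$ for all $X$.

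**Lemma 20.** *There is an $M$-hypergraph of size $\Phi$ whose degrees satisfy (3)–(6) with $\gamma=\Phi$.*

*Proof.* We have $0\le p^*\le\Phi\rho$. By Lemma 19 and the separation theorem, some $m_0:V\to\mathbb Z_+$ satisfies $p^*(X)\le m_0(X)\le\Phi\rho(X)$ for all $X$. By Edmonds' theorem, its copies can be partitioned into $\Phi$ independent sets. Extend each of them to a base. The resulting degrees are at least $m_0$, so (3) holds. Condition (4) holds for the degrees of any $\Phi$ bases, and (5) and (6) hold by the definition of $\Phi$. ∎

### 5.3. Main theorem

**Theorem 21.** *Let $p:2^V\to\mathbb Z$ be symmetric crossing supermodular, and let $M$ be a loopless strongly base orderable matroid of rank $r$ on $V$. If $r\ge3$, then*
$$OPT(p,M)=\Phi.$$
*If $r=2$, then $\Phi\le OPT(p,M)\le\Phi+1$.*

*Proof.* The lower bound is Lemma 18. By Lemmas 20 and 7, some $M$-hypergraph of size $\Phi$ weakly covers $p$. Apply Theorem 15 to the family of $M$-hypergraphs. For $r\ge3$, this gives a cover of size $\Phi$. For $r=2$, we may have to add one edge between two disjoint bases. By the exchange axiom, this edge can be chosen to be a base. ∎

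For $r=2$, the bases are the pairs that meet two parallel classes of $M$. In this case [7, Theorem 71] tells which of the two values occurs: it is $\Phi+1$ if and only if $p$ and the partition into parallel classes admit a $C_4^*$-, $C_5^*$-, or $C_6^*$-configuration.

### 5.4. Arbitrary matroids

Strong base orderability was used only to find a weak cover. Let $\tau(p,M)$ be the minimum size of an $M$-hypergraph that weakly covers $p$.

**Theorem 22.** *For every loopless matroid $M$ of rank $r\ge3$,*
$$OPT(p,M)=\max\left\{\tau(p,M),\ \left\lceil\frac{\dim(p)-1}{r-1}\right\rceil\right\}.$$
*If $p\le1$, then $OPT(p,M)=\Phi$.*

*Proof.* Both terms are lower bounds. Add arbitrary bases to a smallest weak cover until (6) holds, and apply Lemma 5.1 and Theorem 15. If $p\le1$, then the hypergraph of Lemma 20 is already a weak cover, by (3). ∎

A standard example from the packing of common bases shows that $OPT(p,M)=\Phi$ can fail when $p_{\max}=2$.

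**Example 23.** Let $M$ be the cycle matroid of $K_4$, and let $V_1,V_2,V_3$ be the three perfect matchings. Let $p$ be $2$ on the sets $V_i$ and their complements, $1$ on the singletons and their complements, and $0$ elsewhere. Any two $p$-positive sets are disjoint, are comparable, or have union $V$. So (1) holds and $\dim(p)=0$. As $K_4$ splits into two spanning trees, $m\equiv1$ satisfies (3) and (4) with $\gamma=2$. Hence $\Phi=2$.

In a cover by two bases, the bases would partition $V$, and each would meet every $V_i$. A spanning tree that meets every $V_i$ is a star, and any two stars share an edge. Hence $OPT(p,M)\ge3$.

## 6. Applications

### 6.1. Partition constrained covering by a uniform hypergraph

Let $\mathcal P$ be a partition of $V$ with at least $r$ classes. A hypergraph is *$\mathcal P$-partite* if no hyperedge has two vertices in the same class. Let $\beta_j$ be the maximum of $p^*(X)$ over the unions $X$ of $j$ classes.

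**Corollary 24.** *For $r\ge3$, the minimum size of a $\mathcal P$-partite $r$-uniform hypergraph that covers $p$ is*
$$\max\left\{p_{\max},\ \left\lceil\frac{\sigma_p}{r}\right\rceil,\ \max_{1\le j<r}\left\lceil\frac{\beta_j}{j}\right\rceil,\ \left\lceil\frac{\dim(p)-1}{r-1}\right\rceil\right\}.$$

*Proof.* The permitted hyperedges are the bases of the matroid in which $\rho(X)$ is the minimum of $r$ and the number of classes that meet $X$. Given two bases, pair their vertices that lie in a common class, and pair the others arbitrarily. This bijection shows that the matroid is strongly base orderable. Since $p^*$ is monotone, the displayed value is $\Phi$, and Theorem 21 applies. ∎

For the partition into singletons, this gives the case $r\ge 3$ of Király's theorem [17]. For $r=2$, the displayed expression is the lower bound of [7].

Now let $\mathcal G$ be a hypergraph, and let $p(X)=k-d_{\mathcal G}(X)$ for $\emptyset\ne X\subsetneq V$. For $r\ge3$, Corollary 24 gives the fewest $\mathcal P$-partite hyperedges of size $r$, repetitions allowed, whose addition makes $\mathcal G$ $k$-edge-connected. In particular, it determines the optimal augmentation of an $r$-partite $r$-uniform hypergraph that preserves the given $r$-partition. The bipartite case was solved in [2].

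### 6.2. Equitable covers

Let $\mathcal L$ be a laminar family on $V$. A nonempty hypergraph is *$\mathcal L$-equitable* if $|e\cap L|$ and $|f\cap L|$ differ by at most one for all hyperedges $e,f$ and all $L\in\mathcal L$.

**Corollary 25.** *Let $r\ge3$. If a nonempty $r$-uniform hypergraph covers $p$, then so does an $\mathcal L$-equitable $r$-uniform hypergraph with the same degrees.*

*Proof.* Let the given cover have size $\gamma$ and degrees $m$. Add $V$ and the singletons to $\mathcal L$. Let $\mathcal E$ consist of the sets $e$ such that
$$\lfloor m(L)/\gamma\rfloor\le|e\cap L|\le\lceil m(L)/\gamma\rceil\quad\text{for all }L\in\mathcal L.$$
List the copies so that those in each $L$ are consecutive, and color them cyclically with $\gamma$ colors. Since $m(v)\le\gamma$ for all $v$, this gives a hypergraph with degrees $m$ whose hyperedges belong to $\mathcal E$.

Let $e,f\in\mathcal E$. Go through $\mathcal L$ in order of increasing size. In each $L$, match unmatched elements of $e\cap L$ to unmatched elements of $f\cap L$ as long as possible. This produces a bijection from $e$ to $f$ that fixes $e\cap f$. Each $L$ contains $\min\{|e\cap L|,|f\cap L|\}$ whole pairs, and one further element only if these two numbers differ. So every choice of one element from each pair belongs to $\mathcal E$.

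Thus $\mathcal E$ is the family of bases of a strongly base orderable matroid, for which $m$ satisfies (4). Conditions (3), (5), and (6) hold by Lemma 6 for the uniform matroid. Theorem 16 completes the proof. ∎

The example on four vertices in the introduction shows that this corollary is false for $r=2$.

### 6.3. Simultaneous covering of two functions

**Theorem 26.** *Let $p_1,p_2$ be symmetric crossing supermodular functions on $V$, and let $3\le r\le|V|$. Some $r$-uniform hypergraph of size $\gamma$ covers both functions if and only if both satisfy (5) and (6), and*
$$p_1^*(X)+p_2^*(V\setminus X)\le r\gamma\quad\text{for all }X\subseteq V.\tag{11}$$

*Proof.* Necessity follows from Lemma 6. For sufficiency we may assume $\gamma\ge1$.

We first choose the degrees. Let $h_1=p_1^*$, except that $h_1(V)=r\gamma$. Let $h_2(X)=r\gamma-p_2^*(V\setminus X)$, except that $h_2(\emptyset)=0$. By (11), the first exception can only raise the value at $V$, and the second can only lower the value at $\emptyset$. So $h_1$ is supermodular, $h_2$ is submodular, and $h_1\le h_2$. The separation theorem gives $m:V\to\mathbb Z_+$ with $m(V)=r\gamma$ that satisfies (3) for both functions.

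Next we find a common weak cover; compare [8, 18]. We color the copies one at a time, keeping the partial coloring valid for both functions. By Lemma 4.1, the next copy has a color $i$ suitable for $p_1$ and a color $j$ suitable for $p_2$. If $i\ne j$, apply Lemma 4.2 to each of the two extended colorings. They have the same set of copies with colors in $\{i,j\}$. A proper coloring of the union of the two matchings by $i$ and $j$ is therefore valid for both functions.

Suppose that, when all copies are colored, some color $i$ is used at least two more times than some color $j$. Take the two matchings of Lemma 4.2 for these colors. On the copies of colors $i$ and $j$, their union has a component with exactly one more copy of color $i$ than of color $j$. Exchange the two colors on this component. This preserves validity and decreases the sum of the squares of the class sizes. So we may assume that every color class has $r$ copies. Enlarging the vertex sets of the classes to size $r$ where necessary, we get an $r$-uniform weak cover of both functions.

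Apply Theorem 15 to $p_1$ and the family of weak covers of $p_2$, which is switchable by Lemma 5.2. We obtain a cover of $p_1$ that weakly covers $p_2$. Then apply Theorem 15 to $p_2$ and the family of covers of $p_1$, which is switchable by Lemma 5.3. ∎

## 7. Algorithm and complexity

In this section we make two assumptions.

- The function $p$ is given by an evaluation oracle, and it satisfies (1) also for sets that are not $p$-positive.
- The matroid $M$ is loopless and strongly base orderable, of rank $r\ge2$. It is given by an independence oracle and a polynomial routine that finds the bijections $\varphi$.

Both assumptions hold for the augmentation problem of section 6.1.

**Theorem 27.** *Under these assumptions, let $\gamma\in\mathbb Z_+$, costs $w:V\to\mathbb Q$, and integer lower and upper degree bounds be given. Consider the $M$-hypergraphs $H$ of size $\gamma$ that cover $p$ and respect the bounds. One can find such a hypergraph minimizing $\sum_v w(v)m_H(v)$, or decide that none exists, in time polynomial in $|V|$, $\gamma$, and the encoding length of the numbers.*

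Since $\Phi\le|V|p_{\max}$, trying $\gamma=0,1,\dots$ finds a smallest cover in pseudopolynomial time. The rest of the section proves Theorem 27.

### 7.1. Subroutines

Let $h$ be submodular. For distinct vertices $u,v$, the function $h-p$ is submodular on the lattice of sets that contain $u$ and avoid $v$. Its minimum and its smallest minimizer on this lattice can be found in polynomial time [15]. By trying all $u,v$, we can test (3), (5), (7), and the validity of a partial coloring. In the same way we can find the minimal sets used in Lemma 4.2.

Let $D$ be the set of vectors $m:V\to\mathbb Z_+$ with $m(V)=r\gamma$ that satisfy (3), (4), and the degree bounds. For nonnegative vectors, (3) is equivalent to $m(X)\ge p^*(X)$ for all $X$. By Lemma 19, the linear relaxation of $D$, if nonempty, is the intersection of two integral base polyhedra and an integral box. It is therefore integral, by the polymatroid intersection theorem [19, Chapter 46]. Since we can separate over it, a cheapest member of $D$ can be found in polynomial time [15].

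### 7.2. Rank at least three

If (5) fails or $D=\emptyset$, then there is no solution. Otherwise, take a cheapest $m\in D$ and construct a weak cover as in Lemma 7. This takes one matroid partitioning and at most $r\gamma$ recolorings.

Then apply reductions that preserve legality as long as possible. There are at most $\gamma$ rounds, each with $O(\gamma^2r^2)$ candidates to test. If we reach $R=\emptyset$, we have an optimal solution. Otherwise (6) fails by Claim 14, and there is no solution.

### 7.3. Rank two

Let $\mathcal P$ be the partition into parallel classes. Given $m$, we say that $X$ *shows* $P\in\mathcal P$ if $m(X\cap P)>0$. We need the following form of the degree specified theorem of [7].

**Theorem 28** (see [7, Definitions 7–9, Claims 39 and 41, Lemma 43, Theorem 62]). *The function $p$ determines a possibly empty set of labeled partitions of $V$, called constructions. They all have the same classes. These classes are $p$-positive and their values sum to $\sigma_p$. Each construction has one of the three forms below.*

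*Let $m(V)=2\gamma$ and let (3)–(6) hold. No $\mathcal P$-partite graph with degrees $m$ covers $p$ if and only if $2\gamma=\sigma_p$ and some construction satisfies the condition listed with its form.*

1. *Classes $A_1,\dots,A_4$ with $p(A_1)+p(A_3)=p(A_2)+p(A_4)$. The condition is that $A_1\cup A_3$ or $A_2\cup A_4$ shows only one member of $\mathcal P$.*
2. *Classes $A_1,\dots,A_4$ of value $1$ and $B_1,\dots,B_t$ of value $2$, with $t\ge1$. The condition is that one of the following holds.*
   - *For some $i\in\{1,2\}$, the sets $A_i,A_{i+2},B_1,\dots,B_t$ show a common member of $\mathcal P$.*
   - *There are an index $j_0$ and distinct $P_1,P_2\in\mathcal P$ such that, for $i=1,2$, the sets $A_i$, $A_{i+2}$, and all $B_j$ with $j\ne j_0$ show $P_i$.*
3. *Classes $A_1,\dots,A_6$ of value $1$. The condition is that there are distinct $P_1,P_2,P_3\in\mathcal P$ such that $A_i$ and $A_{i+3}$ show $P_i$ for $i=1,2,3$.*

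Call $m\in D$ *realizable* if it is the degree vector of a $\mathcal P$-partite graph that covers $p$. A bounded number of copies is enough to guarantee realizability.

**Lemma 29.** *If $m\in D$ is realizable, then there is an integer vector $m_0$ with $0\le m_0\le m$ and $m_0(V)\le20$ such that every $m'\in D$ with $m'\ge m_0$ is realizable.*

*Proof.* Conditions (5) and (6) hold by Lemma 6. If $2\gamma\ne\sigma_p$ or there is no construction, take $m_0=0$. Otherwise $m'(A)=p(A)$ for every $m'\in D$ and every class $A$ of the constructions. The classes and their values determine the form. In each case we select copies for $m_0$ so that a condition of Theorem 28 that holds for some $m'\ge m_0$ in $D$ also holds for $m$. This suffices, since no such condition holds for $m$.

In form 1, select in each $A_i$ two copies from different members of $\mathcal P$ if possible, and one copy otherwise. If a union of two classes shows only $P$ under $m'$, then it does so under $m_0$, and hence under $m$.

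In form 2, select the four copies in the sets $A_i$. For each $P\in\mathcal P$ that contains one of them, take two sets $B_j$ that do not show $P$, or all such sets if there are fewer than two. Select both copies in each set taken. In total, at most $4+4\cdot4=20$ copies are selected. The vector $m'$ agrees with $m$ on the sets $A_i$ and on the sets taken. Let $P$ be shown by some $A_i$, and suppose that at most one $B_j$ fails to show $P$ under $m'$. Then fewer than two fail under $m$, and any that fails under $m$ also fails under $m'$. So both conditions pass from $m'$ to $m$.

In form 3, take $m_0=m$, which has six copies. ∎

For each $m_0$ with $m_0(V)\le20$, compute a cheapest $m'\in D$ with $m'\ge m_0$, if there is one. Run on $m'$ the polynomial splitting off algorithm of [7, sections 4.3 and 7], which finds a $\mathcal P$-partite cover with these degrees whenever one exists. By Lemma 29, the cheapest cover found is optimal, and if none is found then there is no solution. This completes the proof of Theorem 27. ∎

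## 8. Conclusion

For a loopless strongly base orderable matroid of rank at least three, the minimum number of bases that cover a symmetric crossing supermodular function equals the natural lower bound. Together with [7], this determines the optimum in every rank $r\ge2$. The exceptions in rank two come from a single situation in the proof, namely an irreducible pair in which $R$ consists of two edges. We leave open whether, for $r\ge3$, the running time can be made polynomial in $\log p_{\max}$, and what the exact form of Theorem 26 is for $r=2$.
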